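\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cost}{cost}

\title{Tight Adaptivity Gaps for Influence Maximization\\ with Weak Ties and Large Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive influence maximization, $k$ seeds are chosen one after another in a network with $n$ nodes. Under \emph{full-adoption feedback}, each cascade is seen in full before the next seed is chosen. The \emph{adaptivity gap} is the factor by which the best such policy can beat the best seed set fixed in advance. For the independent cascade model on general graphs, the published bounds place it between $\frac{3+\sqrt5}{2}$ and $O(\log n/\log\log n)$.

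We determine the gap, for arbitrary topologies, in the limit of weak ties and large budgets. Suppose that all activation probabilities are at most $p$, and that $k\ge\gamma n$ for a fixed $\gamma\in(0,2/5]$. As $p\to0$, the worst-case gap tends to $4/3$ on undirected graphs with symmetric probabilities, and to an explicit constant $\rho\approx1.476$ on directed graphs. The two upper bounds hold for any budget, provided that $p\Lambda^{16}\ln(en/k)\to0$, where $\Lambda$ is the optimal non-adaptive spread per seed. Some condition on $\Lambda$ is necessary: we construct symmetric graphs with $p\ln n\to0$ whose gap is at least $\frac{3+\sqrt5}{2}-o(1)$, a bound previously known only for directed graphs. Our main tool is a reduction from arbitrary adaptive policies to a deterministic mean-field problem.
\end{abstract}

\section{Introduction}

Influence Maximization (IM) asks for $k$ nodes of a social network, the \emph{seeds}, from which a random diffusion reaches as many nodes as possible in expectation~\cite{KKT}. We work in the Independent Cascade (IC) model, where every edge passes the influence on with its own probability, independently of the other edges. In the adaptive version with full-adoption feedback, due to Golovin and Krause~\cite{GK}, one waits for each cascade to end and looks at the result before choosing the next seed. Such a campaign is slow and needs monitoring, so one would like to know how much it can gain. The adaptivity gap measures this gain.

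Chen and Peng~\cite{CP} bounded the gap by constants on arborescences and on one-directional bipartite graphs, and proved a lower bound of $\frac e{e-1}$. D'Angelo, Poddar, and Vinci~\cite{DPV} proved the bound $\lceil n^{1/3}\rceil$ for all graphs, and better bounds for in-arborescences and for undirected graphs with few nodes of degree above two. Recently, de Azevedo and Hennebelle~\cite{AH} obtained upper bounds of $O(\log n/\log\log n)$ in general, of $5\sqrt k$ for symmetric graphs, and of $2$ for bi-directed forests. They also raised the lower bound for directed graphs to $\frac{3+\sqrt5}2\approx2.618$.

Social networks are neither forests nor bipartite, and D'Angelo et al.\ asked about the gap on classes that model real networks. We approach their question by restricting the strength of the ties and leaving the topology free. The picture is that of a network in which a person may have many contacts, but no single contact is likely to be decisive. Hubs, short cycles, communities, and cascades that reach a constant fraction of the network are all allowed.

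Let $p$ be the largest activation probability, let $\Lambda$ be the optimal non-adaptive spread divided by $k$, and put
\[
\zeta:=p\,\Lambda^{16}\ln(en/k).
\]
We prove the following results.
\begin{itemize}
\item When $\zeta$ is below an absolute constant, the gap is at most $\rho+O(\zeta^{1/37})$ on every directed graph (Theorem~\ref{thm:dir}), and at most $\frac43+O(\zeta^{1/37})$ on every symmetric graph (Theorem~\ref{thm:sym}). The constant $\rho\approx1.476$ is defined in~\eqref{eq:nu}.
\item Both constants are best possible (Theorem~\ref{thm:tight}). They are the exact limits of the worst-case gap as $p\to0$, when $k\ge\gamma n$ for a fixed $\gamma\in(0,2/5]$ (Corollary~\ref{cor:limit}).
\item Without a condition on $\Lambda$, the gap of symmetric graphs is at least $\frac{3+\sqrt5}2$, even if $p\ln n$ is arbitrarily small (Theorem~\ref{thm:golden}). To our knowledge, no lower bound above $\frac e{e-1}$ was known for symmetric graphs.
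\end{itemize}
Both $4/3$ and $\rho$ lie below $\frac e{e-1}\approx1.582$, which a directed path with strong ties already attains in the limit. We have not optimized the exponents. The upper bounds should be read as limit theorems, and they give no useful numerical guarantee at a value such as $p=0.01$.

The difficulty is that an optimal policy may depend on its observations in an arbitrary way, so its outcome need not be concentrated. We condition on a sparse random sample of the nodes that it activates. The sample is large enough to determine, approximately, the total influence received by the nodes. It also has too little entropy to reveal much about their individual coin tosses. The conditional activation probabilities therefore satisfy mean-field inequalities. Conversely, we show that any solution of such inequalities can be nearly realized by a fixed seed set. What remains is a deterministic problem. For symmetric graphs we solve it by counting the seeds of the policy as connected components.

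\subsection*{Related Work}
\subparagraph*{Influence Maximization.}
Kempe et al.~\cite{KKT} proved that the expected spread is submodular, which gives a greedy $(1-1/e)$-approximation. Golovin and Krause~\cite{GK} proved the adaptive counterpart for full-adoption feedback. Jankowski et al.~\cite{Jan} study \emph{sequential seeding}, in which one follows a fixed ranking and skips the nodes that are already active. The policies in our tight examples are of this simple kind. Small probabilities also appear in the work of Cao et al.~\cite{Cao}, who let $p\to0$ with the graph and the budget fixed. Our bounds are uniform in the graph, so the degrees may grow as $p$ decreases.

\subparagraph*{Adaptivity Gaps.}
For monotone submodular functions of independent items, the gap under a matroid constraint is $\frac e{e-1}$~\cite{AN}. Peng and Chen~\cite{PC} proved a constant bound for IM with myopic feedback. With full-adoption feedback, the gap is unbounded for general triggering models~\cite{CPST}. The closest works to ours are~\cite{DPV} and~\cite{AH}. The constant $\frac{3+\sqrt5}2$ is due to~\cite{AH}, as is the idea of deriving lower bounds from a comparison between a policy and independent sampling from its seed probabilities. The new part of Theorem~\ref{thm:golden} is a reduction that uses only symmetric edges.

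\subparagraph*{Mean-field Approximations.}
Conditioning on a little information in order to remove correlations is known as pinning~\cite{Mon} or correlation rounding. It has been used to justify mean-field approximations of Gibbs measures~\cite{JKR,Eld}, and it is related to the low-complexity method of Chatterjee and Dembo~\cite{CD}. We apply this idea to a controlled process. For this we combine it with exponential thresholds, as in Sellke's construction of epidemics~\cite{Sel}, and with an entropy bound on selection bias of the type used by Russo and Zou~\cite{RZ}.

\subsection*{Organization of the Paper}
Section~\ref{sec:prel} fixes the model. Section~\ref{sec:dir} develops the mean-field reduction and treats directed graphs, and Section~\ref{sec:sym} treats symmetric graphs. The lower bounds are in Sections~\ref{sec:tight} and~\ref{sec:golden}, and open problems are in Section~\ref{sec:future}. Three auxiliary lemmas are proved in the appendix.

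\section{Preliminaries}\label{sec:prel}
We write $x_+:=\max\{x,0\}$. For a vector $z$, $|z|$ is its $\ell_1$ norm. Inequalities between vectors, products of vectors, and scalar functions of vectors are taken coordinatewise. The indicator vector of a set $A$ is $\one_A$. The entropy $H$ is measured in nats.

\subparagraph*{Independent Cascade Model.}
An \emph{influence graph} $G$ has a set $V$ of $n$ nodes and a probability $p_{wv}$ for every ordered pair of nodes, with $p_{wv}=0$ for non-edges and for $w=v$. Each edge $(w,v)$ is \emph{live} with probability $p_{wv}$, independently of the others. A seed set $S$ activates the nodes reachable from $S$ along live edges, and $\sigma(S)$ denotes their expected number. The graph is \emph{symmetric} if $p_{wv}=p_{vw}$ for all $w,v$. This is stronger than being undirected in the sense of~\cite{DPV}, where the two directions may have different probabilities.

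\subparagraph*{Non-adaptive and Adaptive Influence Maximization.}
For $1\le k\le n$, let $OPT_N:=\max_{|S|\le k}\sigma(S)$. An adaptive policy selects $k$ seeds in sequence and observes the nodes reached by each of them. We let $OPT_A$ be the largest expected number of active nodes that such a policy achieves. The adaptivity gap of a class of instances $(G,k)$ is the supremum of $OPT_A/OPT_N$ over the class.

Whatever has been observed, the edges between inactive nodes keep their original distribution. Hence some optimal policy is deterministic and depends only on the current active set and the number of remaining seeds. In a symmetric graph, the active sets have the same law if the two directions of each edge share one coin. A seed then activates its connected component in a bond percolation (see, e.g.,~\cite{AH}).

\subparagraph*{Parameters.}
We set $p:=\max_{w,v}p_{wv}$, $\Lambda:=OPT_N/k$, $\ell:=\ln(en/k)$, and $\zeta:=p\Lambda^{16}\ell$. Note that $1\le\Lambda\le n/k$. Let $\nu^*$ be the solution in $(0,1)$ of
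\begin{equation}\label{eq:nu}
1-\nu=\max_{t\ge0}\,(1-e^{-t})e^{-\nu t}=\frac{\nu^\nu}{(1+\nu)^{1+\nu}},\qquad\text{and let}\quad\rho:=1/\nu^*.
\end{equation}
The right-hand side is strictly convex in $\nu$. It tends to $1$ as $\nu\to0$, is below $1/3$ at $\nu=2/3$, and is positive at $\nu=1$. So the solution is unique and exceeds $2/3$. Numerically, $\nu^*\approx0.6775$.

\subparagraph*{Thresholds.}
Assume $p\le1/2$, and give the edge $(w,v)$ the \emph{weight} $c_{wv}:=-\ln(1-p_{wv})\le2p$. Give each node $v$ an independent exponential \emph{threshold} $\theta_v$ of mean $1$. Let $v$ become active when it is seeded, or when the total weight that it receives from active nodes reaches $\theta_v$. By memorylessness, a newly active node $w$ activates each inactive $v$ independently with probability $1-e^{-c_{wv}}=p_{wv}$. Thus the active sets have the same law as in the IC model, under any policy that looks only at active sets.

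\subparagraph*{Independent Seeding.}
If a random set $S$ contains the nodes independently, then
\begin{equation}\label{eq:round}
\E[\sigma(S)]\le\Lambda\cdot\max\{k,\E|S|\}.
\end{equation}
For $\E|S|\le k$, this is pipage rounding applied to the monotone submodular function $\sigma$. The general case follows because the multilinear extension of $\sigma$ is concave along non-negative directions. Both facts are in~\cite{CCPV}.

\section{Adaptivity Gap for Directed Graphs with Weak Ties}\label{sec:dir}

\begin{theorem}\label{thm:dir}
There is an absolute constant $\zeta_0>0$ such that every instance with $\zeta\le\zeta_0$ satisfies
\[
OPT_A\le\bigl(\rho+O(\zeta^{1/37})\bigr)\cdot OPT_N.
\]
\end{theorem}

In this section and the next, all constants hidden by $O(\cdot)$ are absolute. We may assume $p>0$. We set
\begin{equation}\label{eq:par}
\varepsilon:=(2\zeta)^{1/37},\qquad D:=\Lambda/\varepsilon^2,\qquad\beta:=\varepsilon/D^3,\qquad\text{so that}\quad 2pD\ell=\beta^5 .
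\end{equation}
We choose $\zeta_0$ so that $\varepsilon$ is below a sufficiently small absolute constant.

The first lemma, proved in the appendix, disposes of large degrees. A few seeds suffice to activate most of a set $B$, outside which the weighted out-degrees are bounded.

\begin{lemma}\label{lem:hubs}
There are sets $S_0\subseteq B\subseteq V$ with $|S_0|\le\varepsilon k$ such that, for $W:=V\setminus B$:
\begin{enumerate}
\item[(i)] $\sum_{v\in W}c_{wv}\le D$ for every $w\in W$;
\item[(ii)] $\sigma(S_0\cup S)\ge(1-\varepsilon)\,\sigma(B\cup S)$ for every $S\subseteq W$.
\end{enumerate}
\end{lemma}

From now on, vectors are indexed by $W$. Define
\[
g_v:=\sum_{w\in B}c_{wv},\qquad (Cz)_v:=\sum_{w\in W}c_{wv}z_w,\qquad f(z):=g+Cz .
\]
Thus $f_v(\one_R)$ is the weight that $v$ receives when $B\cup R$ is active. By (i), $|Cz|\le D|z|$. The \emph{mean-field cost} of a vector $u\in[0,1]^W$ is
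\[
\cost(u):=\sum_{v\in W}\Bigl(1-(1-u_v)\,e^{f_v(u)}\Bigr)_+ .
\]
If $v$ received exactly the weight $f_v(u)$, its summand would be the least seeding probability that makes $v$ active with probability at least $u_v$.

\subsection*{Mean-field Equations after Conditioning}
An \emph{exploration} keeps a \emph{level} $\lambda_v$ for each $v\in W$, initially $0$. It makes a bounded number of steps, and its levels are bounded. In each step it picks a node $v$ and a new level $\lambda'\ge\lambda_v$, and decides whether to \emph{mark} the step. These choices may depend on past observations and on randomness independent of $(\theta_v)_{v\in W}$. It then observes $\min\{\theta_v,\lambda'\}$ and raises the level of $v$ to $\lambda'$.

We say that $v$ \emph{rings} in this step if $\theta_v\in(\lambda_v,\lambda']$. The \emph{exposed interval} of the step is $I:=(\lambda_v,\lambda']\cap(0,\theta_v]$. For a family $\psi$ of measurable functions $\psi_v:[0,\infty)\to[-1,1]$, put
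\[
N(\psi):=\sum_{\text{marked steps}}\Bigl(\psi_v(\theta_v)\,\one[v\text{ rings}]-\int_I\psi_v\Bigr).
\]
This sum has mean zero for a fixed $\psi$. The next lemma shows that its mean stays small if $\psi$ is chosen in hindsight using little information.

\begin{lemma}\label{lem:entropy}
Consider an exploration in which the expected number of rings is at most $m$. Let $X$ be any finitely valued random variable on the same probability space, and fix a family $\psi^x$ for each of its values $x$. Then $\E[N(\psi^X)]\le H(X)/\beta+\beta m$.
\end{lemma}
\begin{proof}
Fix $\psi$ and a step. Given the past, the variable
\[
\exp\Bigl(\beta\psi_v(\theta_v)\one[v\text{ rings}]-\int_I(e^{\beta\psi_v}-1)\Bigr)
\]
has mean $1$, since it is the likelihood ratio that changes the hazard rate of $\theta_v$ from $1$ to $e^{\beta\psi_v}$ during this step. Let $T$ be the total length of all exposed intervals. Multiplying over the marked steps, and using $e^y-1\le y+y^2$ for $|y|\le1$, we get $\E\exp(\beta N(\psi)-\beta^2T)\le1$. With $P(x):=\Prb[X=x]$, Jensen's inequality gives
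\[
\E\bigl[\ln P(X)+\beta N(\psi^X)-\beta^2T\bigr]\le\ln\E\sum_xP(x)\,e^{\beta N(\psi^x)-\beta^2T}\le0 .
\]
In each step, the expected length of $I$ equals the probability of a ring. So $\E T\le m$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:mf}
Consider an exploration with final levels $\lambda_v$, in which the expected number of rings is at most $m$. If $H(X)\le5\beta^2m$ and $\sum_v\E\Var(\lambda_v\mid X)\le\beta^2m$, then
\[
\sum_{v\in W}\E\,\Bigl|\Prb[\theta_v>\lambda_v\mid X]-e^{-\E[\lambda_v\mid X]}\Bigr|=O(\beta m).
\]
\end{lemma}
\begin{proof}
Mark all steps. Put $\bar\lambda_v:=\E[\lambda_v\mid X]$, $\xi_v:=\lambda_v-\bar\lambda_v$, and $\mu_v:=\min\{\lambda_v,\bar\lambda_v+1\}$. Let $s_v\in\{-1,1\}$ be the sign of $e^{-\bar\lambda_v}-\Prb[\theta_v>\lambda_v\mid X]$, and take
\[
\psi^X_v(y):=s_v\,e^{y-\bar\lambda_v-1}\,\one[y\le\bar\lambda_v+1].
\]
By direct integration, the contribution $N_v$ of node $v$ to $N(\psi^X)$ satisfies
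\[
e\,N_v=s_v\bigl(e^{-\bar\lambda_v}-\one[\theta_v>\mu_v]\,e^{\mu_v-\bar\lambda_v}\bigr).
\]
We also have
\[
\bigl|\one[\theta_v>\mu_v]\,e^{\mu_v-\bar\lambda_v}-\one[\theta_v>\lambda_v]-\xi_v\bigr|\le2\xi_v^2+|\xi_v|\,\one[\theta_v\le\lambda_v].
\]
Indeed, if $\xi_v\le1$, the left side is $e^{\xi_v}-1-\xi_v\le\xi_v^2$ when $\theta_v>\lambda_v$, and it is $|\xi_v|$ otherwise. If $\xi_v>1$, it is at most $\max\{e-1,\xi_v\}\le2\xi_v^2$.

Since $\E[\xi_v\mid X]=0$, the sum in the statement is at most
\[
e\,\E[N(\psi^X)]+2\sum_v\E\xi_v^2+\sum_v\E\bigl[|\xi_v|\one[\theta_v\le\lambda_v]\bigr]\le6e\beta m+2\beta^2m+\beta m,
\]
by Lemma~\ref{lem:entropy} and the Cauchy--Schwarz inequality.
\end{proof}

A sparse sample of the active set provides a suitable $X$. The computation is in the appendix.

\begin{lemma}\label{lem:sample}
Let $R\subseteq W$ be a random set and let $m:=\max\{k,\E|R|\}$. Let $X$ contain each element of $R$ independently with probability $\eta:=\beta^{5/2}/\ell$. Then
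\[
H(X)\le5\beta^2m\qquad\text{and}\qquad\sum_{v\in W}\E\Var\bigl(f_v(\one_R)\mid X\bigr)\le\beta^2m .
\]
\end{lemma}

\subsection*{From Vectors to Seed Sets}
We now show that a vector of small cost can be nearly realized without adaptivity. Care is needed, because a cascade can amplify a small error in the mean-field equations. We prevent this by adding a few seeds.

\begin{lemma}\label{lem:realize}
Every $u\in[0,1]^W$ satisfies $|B|+|u|\le(1+O(\varepsilon))\,\Lambda\max\{k,\cost(u)\}$.
\end{lemma}
\begin{proof}
The function $t\mapsto(1-tu_v)e^{f_v(tu)}$ is log-concave on $[0,1]$ and is at least $1$ at $t=0$. So replacing $u$ by $(1-\varepsilon)u$ does not increase the cost, and we may assume $u\le1-\varepsilon$.

Let $y_v\le u_v$ be the summand of $v$ in $\cost(u)$, and put $\Psi_v(a):=1-(1-y_v)e^{-f_v(a)}$. Then $\Psi(u)\ge u$. Define a non-negative matrix $M$ by
\[
(Md)_v:=\min\{1,\,u_v/(Cu)_v\}\cdot(Cd)_v,
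\]
with $(Md)_v:=0$ if $(Cu)_v=0$. Then $Mu\le u$ and $|Md|\le D|d|$. As a function of $(Ca)_v\ge0$, the quantity $\Psi_v(a)$ is non-negative, increasing, concave, and $1$-Lipschitz. Therefore
\begin{equation}\label{eq:lin}
\Psi(u-d)\ge u-Md\qquad\text{whenever }0\le d\le u .
\end{equation}

\emph{The extra seeds.} Restrict $M$ to the support $W_0$ of $u$, and let $\chi:=\sum_{j\ge0}(1-1/D)^j(M^\top)^j\one$. Since $Mu\le u$, we have $\ip\chi u\le D|u|$, so $\chi$ is finite on $W_0$. Let $U:=\{v\in W_0:\chi_v>D^3\}$ and $s:=u/D+M(u\one_U)$. Then
\[
|u\one_U|\le|u|/D^2\qquad\text{and}\qquad|s|\le2|u|/D .
\]
Put $h_v:=-\ln(1-y_v)+s_v/\varepsilon$, and let $S$ contain each $v\in W$ independently with probability $1-e^{-h_v}\le y_v+s_v/\varepsilon$. Then $\E|S|\le\cost(u)+2\varepsilon|u|/\Lambda$. Let $R$ be the set of nodes of $W$ activated by $B\cup S$. Lemma~\ref{lem:hubs} and~\eqref{eq:round} give
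\begin{equation}\label{eq:upperR}
(1-\varepsilon)(|B|+\E|R|)\le\E[\sigma(S_0\cup S)]\le(1+\varepsilon)\Lambda\max\{k,\cost(u)\}+2\varepsilon|u| .
\end{equation}

\emph{The size of $R$.} By memorylessness, we can generate $R$ by giving each $v$ the additional weight $h_v$ instead of seeding it. This is an exploration with final levels $h+f(\one_R)$, and $R$ is the set of nodes that ring. Take $m$ and $X$ from Lemma~\ref{lem:sample}, and let $a:=\E[\one_R\mid X]$. By Lemma~\ref{lem:mf},
\[
a\ge a^\circ-\delta,\qquad\text{where}\quad a^\circ:=1-e^{-h-f(a)}=1-(1-\Psi(a))\,e^{-s/\varepsilon},
\]
and $\delta\ge0$ is a random vector with $\E|\delta|=O(\beta m)$.

Let $d:=(u-a)_+$. If $a^\circ_v<u_v$, then $1-a_v^\circ>\varepsilon$, and so
\[
a_v^\circ-\Psi_v(a)=(1-a_v^\circ)(e^{s_v/\varepsilon}-1)\ge s_v .
\]
Together with $a\ge u-d$ and~\eqref{eq:lin}, this gives $d\le(Md-s)_++\delta$. Put $d':=d\,\one_{W_0\setminus U}$. Since $d\le u$ and $Md'\le u$, we have $Md-s\le Md'-u/D\le(1-1/D)Md'$. Hence
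\[
d'\le(1-1/D)\,Md'+\delta\,\one_{W_0\setminus U}.
\]
Take the inner product with $\chi$ over $W_0$, and use $\chi=\one+(1-1/D)M^\top\chi$. This yields $|d'|\le D^3|\delta|$. Consequently,
\[
\E|R|=\E|a|\ge|u|-\E|d|\ge|u|-|u|/D^2-O(\varepsilon m).
\]
So $|u|\le(1+O(\varepsilon))\E|R|+O(\varepsilon k)$, and the claim follows from~\eqref{eq:upperR}.
\end{proof}

\subsection*{From Policies to Vectors}
Fix an optimal policy $\pi$ that looks only at active sets. We simulate it inside a larger process in which $B$ is active for free. The process has a parameter $t\in[0,\infty)^W$, which is $0$ in this section. It is an exploration, with the thresholds of $B$ serving as independent randomness. A node of $W$ counts as \emph{active} once it has rung or has been seeded.
\begin{description}
\item[Phase 1.] Raise every $\lambda_v$ to $t_v$. Let $Z$ be the set of nodes that ring, and initialize the set of \emph{processed} nodes as $Q:=Z$.
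\item[Phase 2.] Raise every $\lambda_v$ to $\max\{t_v,f_v(\one_Z)\}$. Let $Z'$ be the set of nodes that have rung so far.
\item[Phase 3.] While some active node $w$ is not in $Q$, add it to $Q$ and raise every $\lambda_v$ to $\max\{t_v,f_v(\one_Q)\}$, marking the steps in which $v$ is not yet active. When there is no such $w$, obtain the next seed from $\pi$, activate it if it lies in $W$, and continue. Stop when all $k$ seeds are used and all active nodes are processed.
\end{description}
Whenever $\pi$ is consulted, $Q$ contains the earlier seeds in $W$ and every $v$ with $\theta_v\le f_v(\one_Q)$. So the true active set of $\pi$ lies in $B\cup Q$. To compute it, one only has to compare each $\theta_v$, $v\in W$, with numbers not exceeding $\lambda_v$. The exploration thus has the information needed to run $\pi$.

Let $R\subseteq W$ be the final active set of this process. Then $OPT_A\le|B|+\E|R|$. Take $m$ and $X$ from Lemma~\ref{lem:sample}, and let $a:=\E[\one_R\mid X]$.

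\begin{lemma}\label{lem:final}
Let $\nu\in[1/2,1]$. Suppose that there is a vector $u\in[0,1]^W$, depending on $X$, with $u\ge\nu a$ and $\E(\cost(u)-k)_+=O(D\beta m)$. Then $OPT_A\le(1/\nu+O(\varepsilon))\,OPT_N$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:realize} for each value of $X$ and take expectations. As $\Lambda D\beta\le\varepsilon$, we obtain
\[
\nu\,(|B|+\E|R|)\le(1+O(\varepsilon))\,OPT_N+O(\varepsilon m).
\]
Now use $m\le OPT_N+\E|R|$ and rearrange.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
Take $t=0$, so that the final levels are $f(\one_R)$. Every node of $R$ has rung or is one of at most $k$ seeds. By Lemma~\ref{lem:mf},
\begin{equation}\label{eq:dirbudget}
\sum_{v\in W}\bigl(a_v-1+e^{-f_v(a)}\bigr)_+\le k+|\delta|,\qquad\text{with }\E|\delta|=O(\beta m).
\end{equation}
Let $\nu:=\nu^*$ and $u:=\nu a$, so that $f(u)\ge\nu f(a)$. We claim that, for all $x\in[0,1]$ and $r\ge0$,
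\begin{equation}\label{eq:dirpoint}
1-(1-\nu x)e^{\nu r}\le(x-1+e^{-r})_+ .
\end{equation}
The left side is affine and increasing in $x$, so it suffices to check $x=1-e^{-r}$ and $x=1$. In the first case, \eqref{eq:dirpoint} reads $e^{-\nu r}\le1-\nu+\nu e^{-r}$, which holds by convexity. In the second, it reads $(1-e^{-r})e^{-\nu r}\le1-\nu$, which holds by~\eqref{eq:nu}.

By~\eqref{eq:dirbudget} and~\eqref{eq:dirpoint}, $\cost(u)\le k+|\delta|$. Lemma~\ref{lem:final} completes the proof.
\end{proof}

\section{Adaptivity Gap for Symmetric Graphs with Weak Ties}\label{sec:sym}

\begin{theorem}\label{thm:sym}
There is an absolute constant $\zeta_0>0$ such that every instance on a symmetric graph with $\zeta\le\zeta_0$ satisfies
\[
OPT_A\le\Bigl(\frac43+O(\zeta^{1/37})\Bigr)\cdot OPT_N.
\]
\end{theorem}

Inequality~\eqref{eq:dirbudget} treats every seed as if it were chosen after all other cascades had ended. In a symmetric graph this is too generous. It lets both directions of an edge save seeds, while only the direction that is tried first can do so. We therefore count each edge once. This count is still wasteful when a giant component is activated, since many of its edges close cycles and save nothing. We use Phase~1 to activate such components for free and to leave their edges out of the count.

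We keep the notation of Section~\ref{sec:dir}. The matrix $C$ is now symmetric, so $C\one\le D$. Define
\begin{align*}
\phi(x)&:=x+(1-x)\ln(1-x),\\
\Gamma(z)&:=\sum_{v}\phi(z_v)-\ip gz-\tfrac12\ip z{Cz},\\
P(z)&:=\ip\one{Cz}-\tfrac12\ip z{Cz},
\end{align*}
with $0\ln0=0$. Note that $\phi'(x)=-\ln(1-x)$, and that $P(\one_A)$ is the total weight of the unordered pairs in $W$ that meet $A$.

Let $z$ minimize $\Gamma(z)+\beta|z|$ over $[0,1]^W$. Since $\phi'(x)\to\infty$ as $x\to1$, all $z_v$ are below $1$. The first-order conditions give
\begin{equation}\label{eq:t}
t_v:=-\ln(1-z_v)=(f_v(z)-\beta)_+ .
\end{equation}
We run the process of Section~\ref{sec:dir} with this $t$, and we define
\[
\Xi(a):=|a|-P(a)+P(z)-\sum_v\bigl(1-e^{-f_v(z)}\bigr).
\]
The next lemma shows that $\Xi(a)$ is essentially a lower bound on the number of seeds.

\begin{lemma}\label{lem:count}
The vector $a=\E[\one_R\mid X]$ satisfies $\E(\Xi(a)-k)_+=O(D\beta m)$.
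\end{lemma}
\begin{proof}
Every node of $R\setminus Z'$ is a seed or rings in a marked step. A marked step for $v$ occurs while some $w\in R\setminus Z$ is processed and $v$ is inactive. Its exposed interval has length at most $c_{wv}$. The pair $\{w,v\}$ meets $R$ and avoids $Z$. It gives no second marked step, because $w$ is already active if $v$ is processed later. Hence
\begin{equation}\label{eq:count}
|R|\le k+|Z'|+P(\one_R)-P(\one_Z)+N(1),
\end{equation}
where $N(1)$ is the number of rings in marked steps minus the total length of their exposed intervals.

We take conditional expectations given $X$. Below, $\approx$ means that the expected absolute difference is $O(D\beta m)$.

\emph{The term $N(1)$.} Apply Lemma~\ref{lem:entropy}, with all $\psi_v^X$ equal to the sign of $\E[N(1)\mid X]$. This gives $\E[N(1)\mid X]\approx0$.

\emph{The term $P(\one_R)$.} We have
\[
\E[P(\one_R)\mid X]=P(a)-\tfrac12\sum_v\Cov\bigl(\one[v\in R],f_v(\one_R)\mid X\bigr).
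\]
By Cauchy--Schwarz and Lemma~\ref{lem:sample}, the sum has expected absolute value at most $\sqrt{m\cdot\beta^2m}$. So $\E[P(\one_R)\mid X]\approx P(a)$.

\emph{The term $P(\one_Z)$.} The set $Z\subseteq R$ contains each $v$ independently with probability $z_v$. Thus $|z|\le m$ and
\begin{equation}\label{eq:varZ}
\sum_v\Var f_v(\one_Z)\le2pD|z|\le\beta^5m .
\end{equation}
Let $\bar z:=\E[\one_Z\mid X]$. Lemma~\ref{lem:mf}, applied to Phase~1 alone, gives $\E|\bar z-z|=O(\beta m)$. The covariance argument above, with~\eqref{eq:varZ}, gives $\E[P(\one_Z)\mid X]\approx P(\bar z)$. On $[0,1]^W$ the partial derivatives of $P$ lie in $[0,D]$, so $P(\bar z)\approx P(z)$.

\emph{The term $|Z'|$.} The levels after Phase~2 are $\lambda'_v=\max\{t_v,f_v(\one_Z)\}$, and $\Var\lambda_v'\le\Var f_v(\one_Z)$. Lemma~\ref{lem:mf}, applied to the first two phases, gives $\E[|Z'|\mid X]\approx\sum_v(1-e^{-\E[\lambda_v'\mid X]})$. By~\eqref{eq:t},
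\[
0\le\lambda_v'-f_v(\one_Z)\le\bigl(f_v(z)-f_v(\one_Z)-\beta\bigr)_+\le\frac{(f_v(z)-f_v(\one_Z))^2}{4\beta}.
\]
By~\eqref{eq:varZ}, the expected sum of these differences is at most $\beta^4m$. Moreover, $\E[f(\one_Z)\mid X]=f(\bar z)$ and $|f(\bar z)-f(z)|\le D|\bar z-z|$. Therefore $\E[|Z'|\mid X]\approx\sum_v(1-e^{-f_v(z)})$.

Substituting the four estimates in~\eqref{eq:count} proves the lemma.
\end{proof}

The constant $4/3$ comes from the following deterministic inequality.

\begin{lemma}\label{lem:threequarters}
Let $a\in[0,1]^W$ be arbitrary, and let $b:=\one-a$. There is a vector $u$ with $\frac34a\le u\le a$ and
\[
\cost(u)\le\Xi(a)+\beta|a|+\sum_v\bigl(b_v\ln b_v+b_vf_v(a)\bigr)_+ .
\]
\end{lemma}
\begin{proof}
By Brouwer's theorem, there is a $u$ such that each $u_v$ is the point of $[\frac34a_v,a_v]$ closest to $1-e^{-f_v(u)}$. Let $a':=2u-a$, so that $a/2\le a'\le a$ and $u$ is the midpoint of $a'$ and $a$.

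The function $1-e^{-y}-y$ is decreasing for $y\ge0$. Hence, by~\eqref{eq:t},
\[
1-e^{-f_v(z)}-f_v(z)\le z_v-t_v=\phi(z_v)-z_vt_v=\phi(z_v)-z_v(f_v(z)-\beta).
\]
Summing over $v$ and using the minimality of $z$, we get
\[
\sum_v\bigl(1-e^{-f_v(z)}\bigr)-P(z)-|g|\le\Gamma(z)+\beta|z|\le\Gamma(a')+\beta|a| .
\]
It follows that
\begin{align*}
\Xi(a)+\beta|a|&\ge\sum_v\bigl(a_v-f_v(a)-\phi(a'_v)\bigr)+\ip g{a'}+\tfrac12\ip a{Ca}+\tfrac12\ip{a'}{Ca'}\\
&=\sum_v\bigl(a_v-b_vf_v(a)-\phi(a_v')-(a_v-a_v')f_v(u)\bigr).
\end{align*}
The equality uses the symmetry of $C$, in the form $\ip{a-a'}{Cu}=\frac12\ip a{Ca}-\frac12\ip{a'}{Ca'}$.

Fix a node $v$, drop the index, and write $r:=f_v(u)$ and $f:=f_v(a)$. Since $a=\phi(a)-b\ln b$, it suffices to prove that
\begin{equation}\label{eq:point}
T:=\phi(a)-\phi(a')-(a-a')r+(-b\ln b-bf)_+\ \ge\ \bigl(1-(1-u)e^r\bigr)_+ .
\end{equation}
As $\phi'$ is convex, for $u<1$ we have
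\begin{equation}\label{eq:mid}
\phi(a)-\phi(a')\ge-(a-a')\ln(1-u).
\end{equation}

\emph{Case 1: $1-e^{-r}\ge\frac34a$.} Then $u=\min\{a,1-e^{-r}\}$, and the right side of~\eqref{eq:point} is $0$. If $u=a$, then $a'=a$ and $T\ge0$. Otherwise $r=-\ln(1-u)$, and $T\ge0$ by~\eqref{eq:mid}.

\emph{Case 2: $1-e^{-r}<\frac34a$.} Then $u=\frac34a$ and $a'=\frac12a$. The right side of~\eqref{eq:point} is $1-e^{-x}$, where $x:=-\ln(1-u)-r>0$. The inequality $u\ge\frac34a$ holds at every node, so $f\le\frac43r$. With $\kappa:=\frac12a+\frac43b=\frac12+\frac56b$, we obtain
\[
T\ge a-\phi(a/2)-\kappa r=J+\kappa x,\qquad\text{where}\quad J:=a-\phi(a/2)+\kappa\ln(1-u).
\]
We can write
\[
J=\Bigl(\phi(a)-\phi(a/2)+\tfrac a2\ln(1-u)\Bigr)+\Bigl(\tfrac43b\ln(1-u)-b\ln b\Bigr).
\]
The first bracket is non-negative by~\eqref{eq:mid}. The second is non-negative because $1-u=\frac14+\frac34b\ge b^{3/4}$. So $J\ge0$ for every $b\in[0,1]$.

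If $b\ge3/5$, then $\kappa\ge1$ and $T\ge x\ge1-e^{-x}$. If $b\le3/5$, we use $1-e^{-x}-\kappa x\le1-\kappa+\kappa\ln\kappa$. It remains to show that
\[
\Theta(b):=J-(1-\kappa+\kappa\ln\kappa)=\frac b3-\frac{1+b}2\ln\frac{1+b}2-\kappa\ln\frac{\kappa}{(1+3b)/4}
\]
is non-negative on $[0,3/5]$. The function $(y,y')\mapsto y\ln(y/y')$ is jointly convex, so $\Theta$ is concave. At $b=0$ it equals $\frac12\ln2-\frac12\ln2=0$. At $b=3/5$ we have $\kappa=1$, and it equals $J\ge0$. This proves~\eqref{eq:point}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Apply Lemma~\ref{lem:threequarters} to $a=\E[\one_R\mid X]$. By Lemmas~\ref{lem:final} and~\ref{lem:count}, it is enough to show that
\begin{equation}\label{eq:last}
\sum_v\E\bigl(b_v\ln b_v+b_vf_v(a)\bigr)_+=O(D\beta m).
\end{equation}
Each final level $\lambda_v=\max\{t_v,f_v(\one_R)\}$ is a $1$-Lipschitz function of $f_v(\one_R)$, so Lemma~\ref{lem:mf} applies. A node outside $R$ has $\theta_v>\lambda_v$. Hence $b_v\le e^{-f_v(a)}+\delta_v$, where $\delta\ge0$ and $\E|\delta|=O(\beta m)$.

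The function $y\mapsto y\ln y+yf_v(a)$ is non-positive on $[0,e^{-f_v(a)}]$. On $(0,1]$ its derivative is at most $1+f_v(a)\le1+D+g_v$. So the term of $v$ in~\eqref{eq:last} is at most $(1+D+g_v)\,\E\min\{\delta_v,b_v\}$.

The nodes with $g_v\le D$ thus contribute $O(D\beta m)$. A node with $g_v>D$ has $\E b_v\le e^{-g_v}\le1/2$, so there are at most $2m$ such nodes. Each contributes at most $(1+2g_v)e^{-g_v}\le(1+2D)e^{-D}$, which is $O(D\beta)$ because $\beta\ge D^{-4}$. This proves~\eqref{eq:last}.
\end{proof}

\section{Tightness of the Bounds}\label{sec:tight}

\begin{theorem}\label{thm:tight}
For all $p_0,\varepsilon>0$, there is a symmetric instance with $OPT_A/OPT_N\ge\frac43-\varepsilon$, and there is a directed instance with $OPT_A/OPT_N\ge\rho-\varepsilon$, both with $p\le p_0$ and $k\ge2n/5$.
\end{theorem}
\begin{proof}
\emph{Symmetric graphs.} Fix $h$ with $1-2^{-1/h}\le p_0$. Join each of $h$ hubs to each of the other $n-h$ nodes with probability $1-2^{-1/h}$, and let $k:=\lceil n/2\rceil$. After the hubs are seeded, the other nodes are inactive independently with probability $1/2$. Seeding the inactive ones gives $OPT_A=n-o(n)$ as $n\to\infty$. A node that is neither a hub nor a seed is activated with probability at most $1/2$, so $OPT_N\le3n/4+O(h)$.

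\emph{Directed graphs.} Let $\nu:=\nu^*$, and let $t:=\ln(1+1/\nu)$ be the maximizer in~\eqref{eq:nu}. Since $\nu>2/3$, we have $e^{-t}>2/5$ and $t<1$. Fix a small $q\le p_0$. On the nodes $1,\dots,n$, use the edges $(w,v)$ with $w<v$, with weights $c_{wv}:=tq(1-q)^{v-w-1}$. Let $k:=\lceil ne^{-t}\rceil$.

Consider the policy that always seeds the first inactive node. Node $v$ needs a seed exactly when $\theta_v>t(1-(1-q)^{v-1})$. These events are independent, and their probabilities tend to $e^{-t}$. Thus $OPT_A=n-o(n)$.

Now fix a set $S$ of $k$ seeds. Let $a_v$ be the probability that $v$ is activated, and let $F_v:=\sum_{w<v}c_{wv}a_w\in[0,t]$. Then $F_1=0$ and
\begin{equation}\label{eq:rec}
F_{v+1}-F_v=q\,(ta_v-F_v),
\end{equation}
which also defines $F_{n+1}$. The graph is acyclic, so Jensen's inequality gives $a_v\le1-e^{-F_v}$ for $v\notin S$. Put $Y(x):=1-(1-x)e^{tx}$. Using~\eqref{eq:rec} and $|F_{v+1}-F_v|\le qt$, we get
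\begin{align*}
\one[v\in S]\ge1-(1-a_v)e^{F_v}&=Y(F_v/t)+\frac{(F_{v+1}-F_v)e^{F_v}}{qt}\\
&\ge Y(F_v/t)+\frac{e^{F_{v+1}}-e^{F_v}}{qt}-2q .
\end{align*}
On $[0,1]$ the function $Y$ is convex, with $Y'\ge1-t>0$, and $Y(\nu)=e^{-t}$ by~\eqref{eq:nu}. Let $\bar x$ be the average of $F_1/t,\dots,F_n/t$. Summing over $v$ gives $Y(\bar x)\le k/n+2q$, and so $\bar x\le\nu+O(q+1/n)$. By~\eqref{eq:rec}, $\sigma(S)\le n\bar x+1/q$. Let $n\to\infty$ and then $q\to0$.
\end{proof}

If $k\ge\gamma n$, then $\zeta\le p\,\gamma^{-16}\ln(e/\gamma)$. Theorems~\ref{thm:dir}, \ref{thm:sym}, and~\ref{thm:tight} therefore give the exact limits.

\begin{corollary}\label{cor:limit}
Fix $\gamma\in(0,2/5]$, and consider the instances with $k\ge\gamma n$ and all probabilities at most $p_0$. As $p_0\to0$, their adaptivity gap tends to $\rho$. The gap of the symmetric ones tends to $4/3$.
\end{corollary}

\begin{remark}
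For directed graphs, the factor $\ln(en/k)$ cannot be dropped from $\zeta$. We use a standard coverage construction (cf.~\cite{AN,PC}). Take $100k$ items and, for every set of $100/p$ items, a source with edges of probability $p$ to them. Let $k\to\infty$. A policy that seeds sources whose items are all inactive activates $(100-o(1))k$ nodes. By concavity, $k$ fixed seeds activate at most $k+100k(1-(1-p)^{1/p})$ nodes in expectation. For small $p$ the ratio exceeds $1.55>\rho$, although $\Lambda\le101$.
\end{remark}

\section{Adaptivity Gap for General Symmetric Graphs}\label{sec:golden}
We now show that symmetry and weak ties do not suffice when the spread per seed is unrestricted.

\begin{theorem}\label{thm:golden}
For every $\varepsilon>0$, there is an instance on a symmetric graph with $p\ln n\le\varepsilon$ and
\[
\frac{OPT_A}{OPT_N}\ge\frac{3+\sqrt5}2-\varepsilon .
\]
\end{theorem}

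The obstacle is that, in a symmetric graph, a fixed seed set can usually be placed directly on the valuable nodes. We get around it by replacing each node of a tree with the giant component of a barely supercritical random graph. The component has a predictable size, but no particular node is likely to belong to it. This lets us assign an arbitrary relative price to each node of the tree.

Consider bond percolation with probability $1/2$ on a finite rooted tree, and let $K$ be the component of the root. For a non-negative vector $y$ on the nodes, put
\[
U(y):=1-\E\exp\Bigl(-\sum_{v\in K}y_v\Bigr).
\]
This concave function is the probability that the root is activated when each $v$ is seeded independently with probability $1-e^{-y_v}$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:tree}
For every $\varepsilon>0$, there are a rooted tree and an adaptive policy on it, seeding only inactive nodes, with the following property. If the policy activates the root with probability $A$ and seeds each $v$ with probability $x_v$, then $A>0$ and $A\ge\bigl(\frac{3+\sqrt5}2-\varepsilon\bigr)U(x)$.
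\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:golden}]
\emph{Step 1: unreliable seeds.} Take the tree and the policy of Lemma~\ref{lem:tree}. Let $d:=\nabla U(x)$, whose entries are positive. For a small $\kappa>0$, put $\tau_v:=1-e^{-\kappa/d_v}$. Consider the following game on $J$ disjoint copies of the tree. The player makes
\[
k:=\bigl\lceil J\,(\ip dx/\kappa+|x|+1)\bigr\rceil
\]
attempts. An attempt at a copy of $v$ seeds it with probability $\tau_v$, independently of everything else. The payoff is the number of activated roots.

An adaptive player can run the policy in each copy, repeating every attempt until it succeeds. The expected number of attempts per copy is
\[
\sum_vx_v/\tau_v\le\sum_vx_v(d_v/\kappa+1)\le k/J-1 .
\]
By the law of large numbers, the expected payoff is at least $(A-o(1))J$ as $J\to\infty$.

Suppose that a non-adaptive player makes $j_v$ attempts at node $v$ of some copy, and put $y_v:=\kappa j_v/d_v$. By concavity, the root of this copy is activated with probability
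\[
U(y)\le U(x)+\ip d{y-x}=U(x)-\ip dx+\kappa\sum_vj_v .
\]
So the expected payoff is at most $J\,(U(x)+\kappa(|x|+2))$. Fix $\kappa$ small and then $J$ large, so that the ratio of the two payoffs is at least $A/U(x)-\varepsilon$. From now on, $k$ is a constant.

\emph{Step 2: a symmetric graph.} Replace each node $v$ of the forest by a clique on $L_v$ nodes, where $L_v:=L^2$ for roots and $L_v:=L$ otherwise. Inside the clique use the probability $\mu_v/L_v$, where $\mu_v:=-\ln(1-\tau_v)/\tau_v>1$. For each forest edge $\{w,v\}$, join the two cliques completely by \emph{cross edges} of probability $\ln2/(\tau_w\tau_vL_wL_v)$. Let $L\to\infty$. Then $p=O(1/L)$ and $n=O(L^2)$, so $p\ln n\to0$.

By the theorem of Erd\H os and R\'enyi~\cite{ER}, with high probability the live edges inside the clique of $v$ form one component with $(\tau_v+o(1))L_v$ nodes, its \emph{core}, and \emph{small} components with $O(\log L)$ nodes each. Fix $k$ \emph{probe} nodes in each clique. By symmetry within the cliques, we may assume that an optimal fixed seed set consists of probes. Our adaptive policy will also use only probes.

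Given its size, a core is a uniformly random subset of its clique. Consider the events that a probe of $v$ lies in the core, and the events that two adjacent cores are joined by a live cross edge. Jointly, they converge to independent events with probabilities $\tau_v$ and $1/2$, respectively.

A node in the clique of $v$ has $O(1/L_v)$ live cross edges in expectation. So, with high probability, no small component that contains a probe meets a live cross edge, and no small component meets two of them. Moreover, with high probability there are at most $\log L$ live cross edges in total.

On these events, seeding a probe activates a core only if the probe lies in the core of its own clique. The activation then travels exactly along the live edges between cores. Only $O(\log^2L)$ nodes outside the cores are activated, so the active set reveals which cores are active. The spread is $\tau_rL^2$ times the number of active root cores, plus $o(L^2)$, where $r$ denotes the root of the tree.

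Thus, in the limit, seeding a new probe is an attempt in the game of Step~1. It follows that
\[
\liminf_{L\to\infty}\frac{OPT_A}{OPT_N}\ge\frac{A}{U(x)}-\varepsilon\ge\frac{3+\sqrt5}2-2\varepsilon .
\]
As $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Future Works}\label{sec:future}
On symmetric graphs with weak ties, the worst-case gap tends to $4/3$ as $\zeta\to0$, and it is at least $\frac{3+\sqrt5}2$ when the spread per seed is unrestricted. It would be interesting to locate the transition. The width of the critical window of random graphs suggests $\Lambda\approx p^{-1/3}$, but we have no proof. We also do not know whether the factor $\ln(en/k)$ is needed in the symmetric case.

Our results do not determine the gap of unrestricted instances. In particular, they leave open whether symmetric and directed graphs have the same worst case. Since the construction of Section~\ref{sec:golden} relies on cycles, one may also ask whether the bound $4/3$ holds for symmetric forests with arbitrary probabilities.

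Finally, the conditioning argument seems to depend little on the exponential law of the thresholds. It may lead to exact gaps for other diffusion models with small weights, such as the linear threshold model.

\appendix
\section{Missing Proofs of Section~\ref{sec:dir}}
\subsection{Proof of Lemma~\ref{lem:hubs}}
Let $K:=\ln(1/\varepsilon)$, so that $K+2\le1/\varepsilon$ for $\varepsilon\le1/4$. For $S\subseteq V$, put $F_v(S):=\sum_{w\in S}c_{wv}$ and
\[
B(S):=S\cup\{v:F_v(S)\ge K\},\qquad\Phi(S):=\sum_{v\in V}\min\{F_v(S),K+1\}.
\]
Start from $S=\emptyset$. While some $w\notin B(S)$ has $\sum_{v\notin B(S)}c_{wv}>D$, add it to $S$. All weights are at most $1$, so each addition raises $\Phi$ by more than $D$. Since $1-e^{-y}\ge y/(1+y)$, every non-empty set $S$ reached in this way has
\[
\sigma(S)\ge\sum_v\bigl(1-e^{-F_v(S)}\bigr)\ge\frac{\Phi(S)}{K+2}>\varepsilon D|S|=\frac{\Lambda|S|}\varepsilon .
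\]
If $|S|$ reached $\lfloor\varepsilon k\rfloor+1\le k$, we would get $\sigma(S)>OPT_N$. Hence the procedure stops at a set $S_0$ with $|S_0|\le\varepsilon k$, and $B:=B(S_0)$ satisfies (i).

For (ii), condition on the states of all edges that do not enter $B$. These edges determine which nodes are reached from $B\cup S$. For each reached node, fix a node $s\in B\cup S$ that reaches it along such edges. Either $s\in S_0\cup S$, or $s$ has a live edge from $S_0$ with conditional probability at least $1-e^{-K}=1-\varepsilon$. Summing over the reached nodes gives (ii). \qed

\subsection{Proof of Lemma~\ref{lem:sample}}
Let $x_v:=\Prb[v\in X]$, so that $\sum_vx_v\le\eta m$. The binary entropy of $x$ is at most $x\ln(e/x)$, which is concave and increasing on $[0,1]$. Since $k\le m\le n$ and $\ell\ge1$, subadditivity of entropy gives
\[
H(X)\le\eta m\ln\frac{en}{\eta m}\le\eta m\Bigl(\ell+\ln\frac1\eta\Bigr)\le\beta^{5/2}m\Bigl(2+\frac52\ln\frac1\beta\Bigr)\le5\beta^2m .
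\]
The last step uses $\ln(1/\beta)\le2(\beta^{-1/2}-1)$.

Given $R$, the variable $f_v(\one_X/\eta)$ has mean $f_v(\one_R)$ and variance at most $\sum_{w\in R}c_{wv}^2/\eta$. Conditional expectation minimizes the mean square error among functions of $X$. So, by Lemma~\ref{lem:hubs}(i) and~\eqref{eq:par},
\[
\sum_v\E\Var\bigl(f_v(\one_R)\mid X\bigr)\le\frac1\eta\,\E\sum_{w\in R}\sum_{v\in W}c_{wv}^2\le\frac{2pDm}\eta=\beta^{5/2}m\le\beta^2m .
\]
This proves the lemma. \qed

\section{Missing Proofs of Section~\ref{sec:golden}}
\subsection{Proof of Lemma~\ref{lem:tree}}
Let $F(y):=y-y^2/4$, which is increasing and $1$-Lipschitz on $[0,2]$. Put $s_0:=1$ and $s_{j+1}:=F(s_j)$. Then $s_j\to0$ and $1/s_{j+1}-1/s_j=1/(4-s_j)$, so $js_j\to4$. Take the complete binary tree of depth $h$. For $j\le h$, the root component $K$ reaches depth $j$ with probability $s_j$.

Fix $h_0<h$. The policy visits the nodes of depths $h,h-1,\dots,h_0$, in this order. It seeds the visited node $v$ if the whole path from $v$ to the root, endpoints included, is inactive.

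If $v\in K$, the root is active after $v$ is visited, whether or not $v$ is seeded. So, once depth $j$ has been visited, the root is active exactly when $K$ reaches depth $j$. In particular, $A=s_{h_0}$. When a node of depth $j$ is seeded, the edges of its path are unexplored, so it activates the root with probability $2^{-j}$. Therefore the average of $x_v$ over the $2^j$ nodes of depth $j$ is
\[
\bar x_j=\begin{cases}s_h&\text{if }j=h,\\ s_j-s_{j+1}=s_j^2/4&\text{if }h_0\le j<h,\\ 0&\text{if }j<h_0.\end{cases}
\]
The function $U$ is concave and invariant under the automorphisms of the tree. So $U(x)\le U(\bar x)$, where $\bar x$ gives the value $\bar x_j$ to all nodes of depth $j$.

Seed the nodes independently according to $\bar x$. Let $u_j$ be the probability that a node of depth $j$ is activated from within its own subtree. Then $U(\bar x)=u_0$, $u_h\le s_h$, and
\[
u_j=1-e^{-\bar x_j}(1-u_{j+1}/2)^2\le\bar x_j+F(u_{j+1}).
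\]
Fix $c$ with $\frac{\sqrt5-1}2<c<1$, so that $1-c<c^2$. If $h_0$ is large, then $(1-c)s_j^2\le c^2s_{j+1}^2$ for all $j\ge h_0$. This is equivalent to $s_j^2/4+F(cs_{j+1})\le cs_j$. By downward induction, $u_j\le cs_j+s_h$ for $h_0\le j\le h$.

For $j<h_0$ we have $u_j=F(u_{j+1})$, and so $1/u_j\ge1/u_{j+1}+1/4$. Hence
\[
\frac A{U(x)}\ge\frac{s_{h_0}}{u_0}\ge\frac{s_{h_0}}{cs_{h_0}+s_h}+\frac{h_0s_{h_0}}4 .
\]
As $h\to\infty$ and then $h_0\to\infty$, the right side tends to $1/c+1$. This approaches $\frac{3+\sqrt5}2$ as $c$ decreases to $\frac{\sqrt5-1}2$. \qed

\end{document}
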